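\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Consistent geodesics and Mann-type iterations]{On consistent geodesics and Mann-type iterations in $W$-hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a complete separable $W$-hyperbolic space in which every nonconstant path leaves and re-enters some ball. This space has a conical geodesic bicombing, but no convex one. Hence the question of Descombes and Lang on improving conical bicombings has a negative answer for complete metric spaces. The space has no equivariant bicombing either, and in it the Mann, Tikhonov-Mann and modified Halpern iterations have no continuous-time limit from any non-fixed starting point. On the other hand, we show that in every complete $W$-hyperbolic space a dyadic variant of the Mann iteration converges, with an explicit rate, to a nonexpansive semigroup. This yields a conical bicombing which is consistent on one side. Thus reversibility and one-sided consistency can each always be achieved, but in general not together.
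\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a closed convex subset of a Banach space, $T:C\to C$ a nonexpansive mapping and $u,x_0\in C$. The \emph{Tikhonov-Mann iteration} \cite{CheLeu22} with scalars $\lambda_n,\beta_n\in[0,1]$ is given by
\begin{equation}\label{def-TM}
u_n=(1-\beta_n)u+\beta_nx_n,\qquad x_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n.
\end{equation}
The Mann iteration is the case $\beta_n=1$. Cheval, Kohlenbach and Leu\c{s}tean \cite{CheKohLeu23} observed that $(u_n)$ is the \emph{modified Halpern iteration} of Kim and Xu \cite{KimXu05}, and they proved that, for suitable scalars, both sequences are asymptotically regular with rate $O(1/n)$. Their arguments need no linear structure. They work in the $W$-hyperbolic spaces of \cite{Koh05}, where convex combinations are replaced by an operation $W(x,y,\lambda)$ subject to four axioms. These spaces are a standard setting for quantitative fixed point theory.

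One property of linear segments is missing from the four axioms: a piece of a distinguished segment need not be a distinguished segment. This property is called \emph{consistency}. It holds in CAT(0) spaces, in Busemann spaces and in the hyperbolic spaces of Kirk \cite{Kir82} and Reich and Shafrir \cite{ReiSha90}. It underlies the resolvent identity, and so the usual passage from iterations to nonlinear semigroups \cite{CraLig71,ReiSha90,Sto12}. It is therefore natural to ask whether dropping it produces any new metric spaces. If every complete $W$-hyperbolic space carried a second, consistent, operation, then the fixed point theory of these spaces would reduce to the consistent case.

The same question has been raised in metric geometry, where $W$ is called a reversible conical geodesic bicombing. A given conical bicombing need not be convex \cite{DesLan15}, and a convex one need not be consistent \cite{BasMie19}. The question whether it can always be \emph{replaced} by a consistent convex one goes back to Descombes and Lang \cite{DesLan15}; see the introduction of \cite{Bas24}. The known results point to a positive answer. On a complete space a conical bicombing can be replaced by a reversible one \cite{BasMie19}, and on a proper space by a convex one \cite{DesLan15}. Basso \cite{Bas24} showed that a proper space with a conical bicombing also has a consistent bicombing along whose geodesics the distance to every point is convex.

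We show that for complete spaces the answer is negative, in a strong form. Every metric space embeds isometrically in a complete $W$-hyperbolic space in which every nonconstant path leaves and re-enters some ball (Theorem~\ref{thm-main}). In such a space there is not a single nontrivial geodesic along which all distance functions are convex. So properness cannot be weakened to completeness in either of the theorems of \cite{DesLan15,Bas24} just quoted. The obstruction is that averaging in many small steps does not converge. For the same reason, the iteration \eqref{def-TM} has no continuous-time limit in this space (Proposition~\ref{prop-no-limit}).

Half of consistency can nevertheless always be recovered. If small Mann steps are formed by repeated halving, then the iteration converges to a nonexpansive semigroup in every complete $W$-hyperbolic space (Theorem~\ref{thm-semigroup}). Applied to constant mappings, this gives a conical bicombing for which every final piece of a segment is again a segment (Theorem~\ref{thm-one-sided}). Together, the results determine which of the usual additional properties of a conical bicombing can always be arranged on a complete space (Corollary~\ref{cor-classification}).

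The closest earlier construction is that of Basso, Krifka and Soultanis \cite{BasKriSou24}, who adjoined midpoints freely in order to obtain a finite set with noncompact closed convex hull; see also \cite{Goo26}. We also adjoin convex combinations freely, together with one-point extensions in the manner of Kat\v{e}tov \cite{Kat88}. Our metric is given by an exact recursion, which resembles the recursive optimal transport bounds of Bravo and Cominetti \cite{BraCom18} for the Mann iteration. The main new ingredient is Proposition~\ref{prop-fine}. The positive results rest on a version of the classical inequality of Chernoff \cite{Che68}, whose nonlinear form in Banach spaces is found in \cite{MiyOha70}. All proofs are self-contained.

\section{$W$-spaces}

\subsection{Conical and $W$-hyperbolic structures}

A \emph{$W$-space} is a metric space $(X,d)$ equipped with a mapping $W:X\times X\times[0,1]\to X$. When only one such mapping is in use, we also write $(1-\lambda)x+\lambda y$ for $W(x,y,\lambda)$, which gives a meaning to \eqref{def-TM}. We number the axioms as in \cite{CheKohLeu23}:
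\[
\begin{array}{ll}
\text{(W1)} & d(z,W(x,y,\lambda))\le(1-\lambda)d(z,x)+\lambda d(z,y),\\[1mm]
\text{(W2)} & d(W(x,y,\lambda),W(x,y,\theta))=|\lambda-\theta|\,d(x,y),\\[1mm]
\text{(W3)} & W(x,y,\lambda)=W(y,x,1-\lambda),\\[1mm]
\text{(W4)} & d(W(x,y,\lambda),W(x',y',\lambda))\le(1-\lambda)d(x,x')+\lambda d(y,y').
\end{array}
\]
From (W1) and the triangle inequality one gets
\begin{equation}\label{eq-dist}
d(x,W(x,y,\lambda))=\lambda d(x,y),\qquad d(y,W(x,y,\lambda))=(1-\lambda)d(x,y).
\end{equation}
We call $W$ a \emph{conical structure} if it satisfies (W1), (W2) and (W4). This is the same as a conical geodesic bicombing in the sense of \cite{DesLan15}. The paths $W(x,y,\cdot)$ are its \emph{segments}. If (W3) holds as well, then $W$ is \emph{reversible} and $(X,d,W)$ is a \emph{$W$-hyperbolic space}.

\subsection{Consistency and convexity}

The following two laws say that final pieces, respectively initial pieces, of segments are segments:
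\[
\begin{array}{ll}
\text{(C1)} & W(W(x,y,\lambda),y,\theta)=W(x,y,\lambda+\theta-\lambda\theta),\\[1mm]
\text{(C2)} & W(x,W(x,y,\lambda),\theta)=W(x,y,\lambda\theta).
\end{array}
\]

\begin{definition}
A conical structure $W$ on $X$ is
\begin{enumerate}
\item \emph{consistent} if $W(W(x,y,s),W(x,y,t),\theta)=W(x,y,(1-\theta)s+\theta t)$ whenever $s\le t$;
\item \emph{convex} if all the functions $t\mapsto d(W(x,y,t),W(x',y',t))$ are convex;
\item \emph{equivariant} if $\tau W(x,y,t)=W(\tau x,\tau y,t)$ for every surjective isometry $\tau$ of $X$.
\end{enumerate}
\end{definition}

A \emph{path} is a continuous mapping $\gamma:[0,1]\to X$. We say that $\gamma$ \emph{re-enters} a set $B$ if there are $s<t<s'$ with $\gamma(s),\gamma(s')\in B$ and $\gamma(t)\notin B$. All balls are closed.

\begin{lemma}\label{lem-implications}
Let $W$ be a conical structure.
\begin{enumerate}
\item If $W$ satisfies two of (W3), (C1), (C2), then it is consistent.
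\item If $W$ is consistent, then it is convex.
\item If $W$ is convex, then no segment re-enters a ball.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Under (W3) the laws (C1) and (C2) are equivalent, so we may assume both. Let $s\le t$, where $t>0$ without loss of generality, and put $y'=W(x,y,t)$. By (C2), $W(x,y,s)=W(x,y',s/t)$. Hence, by (C1) and (C2),
\[
W(W(x,y,s),y',\theta)=W\big(x,y',(1-\theta)s/t+\theta\big)=W(x,y,(1-\theta)s+\theta t).
\]
(2) Apply (W4) to the points with parameters $s$ and $t$ on the two segments.

(3) Taking $x'=y'=z$ shows that $t\mapsto d(W(x,y,t),z)$ is convex.
\end{proof}

\subsection{The main results}

\begin{theorem}\label{thm-main}
Every metric space $M$ embeds isometrically in a complete $W$-hyperbolic space $X$ with more than one point, separable if $M$ is, such that the following hold.
\begin{enumerate}
\item\label{main-paths} Every nonconstant path in $X$ re-enters balls of arbitrarily small radius.
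\item\label{main-isometry} Some surjective isometry of $X$ fixes two points but none of their midpoints.
\item\label{main-balls} Every finite family of pairwise intersecting balls in $X$ has a common point.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-one-sided}
Every complete $W$-hyperbolic space carries a conical structure satisfying (C1), and a conical structure satisfying (C2).
\end{theorem}

Theorem~\ref{thm-main} is proved in Sections~\ref{sec-free} and \ref{sec-geodesics}, and Theorem~\ref{thm-one-sided} in Section~\ref{sec-iterations}.

\begin{corollary}\label{cor-classification}
\mbox{}
\begin{enumerate}
\item There is a bounded, complete, separable $W$-hyperbolic space on which no conical structure is convex or consistent.
\item Let $\mathcal P$ be a nonempty set of properties from the list: reversible, (C1), (C2), consistent, convex, equivariant. Every complete $W$-hyperbolic space carries a conical structure with all the properties in $\mathcal P$ if and only if $\mathcal P$ consists of exactly one of the first three.
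\end{enumerate}
\end{corollary}
\begin{proof}
(1) Let $X$ be a separable space as in Theorem~\ref{thm-main}, and let $B$ be a ball in $X$ with centre $o$ and radius $2$. By (W1), $B$ is a $W$-hyperbolic space. Choose $x$ with $0<d(o,x)\le1$. For any conical structure on $B$, the segment from $o$ to $x$ re-enters a ball of $X$ of radius less than $1$. The centre of that ball lies in $B$, so Lemma~\ref{lem-implications} applies.

(2) Reversibility holds by definition, and (C1) or (C2) can be achieved by Theorem~\ref{thm-one-sided}. By Lemma~\ref{lem-implications}, every other $\mathcal P$ implies convexity or equivariance. These are excluded by parts \eqref{main-paths} and \eqref{main-isometry} of Theorem~\ref{thm-main}.
\end{proof}

\section{A freely generated $W$-hyperbolic space}\label{sec-free}

We may assume that $M$ has a point $e_0$. We enlarge $M$ by a new point $e_1$, at distance $1+d_M(e_0,x)$ from each old point $x$. Let $M_0$ be a dense subset of the enlarged space that contains $e_0,e_1$ and is countable if $M$ is separable.

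All measures below are finitely supported probability measures. A \emph{coupling} of $\mu$ and $\nu$ is a measure on pairs with marginals $\mu$ and $\nu$.

\subsection{Terms and their distances}

We define formal objects called \emph{terms}, the \emph{rank} $|p|\in\N$ of a term $p$, and a function $d$ on pairs of terms. There are three kinds of terms.
\begin{itemize}
\item The points of $M_0$. They have rank $0$.
\item \emph{Averages} $\av{\mu,k}$. Here $k\in\Z$, and $\mu$ is a measure with rational weights whose support consists of exactly two terms, the \emph{children} of $\av{\mu,k}$.
\item \emph{Centres} $[r,k]$. Here $k\in\Z$, and $r$ is a function with positive rational values on a nonempty finite set of terms, the \emph{children} of $[r,k]$. We require that
\begin{equation}\label{eq-compatible}
d(a,b)\le r(a)+r(b)\quad\text{for all children }a,b.
\end{equation}
\end{itemize}
The rank of an average or a centre is one more than the largest rank of a child. The integer $k$ is its \emph{label}. The labels \emph{occurring} in a term are its own label, if it has one, and those occurring in its children. There are finitely many of them.

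We let $d(p,q)$ be the least of the numbers supplied by the following clauses:
\begin{itemize}
\item[(D0)] $d_M(p,q)$, if $p,q\in M_0$; and $0$, if $p=q$;
\item[(D1)] $\int d(a,q)\,\mu(da)$, if $p=\av{\mu,k}$; and likewise with $p$ and $q$ exchanged;
\item[(D2)] $r(a)+d(a,q)$, if $p=[r,k]$ and $a$ is a child of $p$; and likewise with $p$ and $q$ exchanged;
\item[(D3)] $\int d(a,b)\,\pi(da,db)$, if $p=\av{\mu,k}$ and $q=\av{\nu,k}$ have the same label and $\pi$ is a coupling of $\mu$ and $\nu$.
\end{itemize}
As displayed, (D1) and (D2) are said to be applied \emph{at $p$}. At least one clause is always applicable, and the minimum exists because the couplings form a compact set.

The definition is not circular. Once the terms of rank at most $n$ are known, the clauses define $d$ on them by recursion on $|p|+|q|$, and this determines the terms of rank $n+1$. Clearly $d$ is symmetric and nonnegative, vanishes on the diagonal, and equals $d_M$ on $M_0$. By (D2),
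\begin{equation}\label{eq-child}
d([r,k],a)\le r(a)\quad\text{for every child $a$ of }[r,k].
\end{equation}

For a measure $\mu$ with rational weights on at most two terms, put $b_k(\mu)=p$ if $\mu=\delta_p$, and $b_k(\mu)=\av{\mu,k}$ otherwise. By (D1) and (D3), for two such measures,
\begin{equation}\label{eq-coupling}
d(b_k(\mu),b_k(\nu))\le\int d(a,b)\,\pi(da,db)\quad\text{for every coupling $\pi$ of $\mu$ and $\nu$.}
\end{equation}

The triangle inequality is not among the defining clauses. This is what will allow us to bound $d$ from below by induction. It holds all the same.

\begin{lemma}\label{lem-triangle}
For all terms $p,q,w$ we have $d(p,w)\le d(p,q)+d(q,w)$.
\end{lemma}
\begin{proof}
We use induction on $3^{|p|}+3^{|q|}+3^{|w|}$. We may assume that $p\ne q$ and $q\ne w$. Fix a clause that realizes $d(p,q)$ and a clause that realizes $d(q,w)$.

If the first is (D1) at $p=\av{\mu,k}$, then, by the induction hypothesis,
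\[
d(p,w)\le\int d(a,w)\,\mu(da)\le\int d(a,q)\,\mu(da)+d(q,w)=d(p,q)+d(q,w).
\]
If it is (D2) at $p=[r,k]$, with the child $a$, then
\[
d(p,w)\le r(a)+d(a,w)\le r(a)+d(a,q)+d(q,w)=d(p,q)+d(q,w).
\]
The same argument works if the second clause is (D1) or (D2) at $w$. In the remaining cases we distinguish according to the kind of $q$.

If $q\in M_0$, then both clauses are (D0), so $p,w\in M_0$ and the claim is clear.

If $q=[r,k]$, then both clauses are (D2) at $q$. So $d(p,q)=r(a)+d(p,a)$ and $d(q,w)=r(b)+d(b,w)$ for some children $a,b$ of $q$. Since $3^{|a|}+3^{|b|}<3^{|q|}$, the induction hypothesis applies to $(p,a,w)$ and to $(a,b,w)$. Together with \eqref{eq-compatible} it gives
\[
d(p,w)\le d(p,a)+d(a,b)+d(b,w)\le d(p,q)+d(q,w).
\]

If $q=\av{\nu,k}$, then each clause is (D1) at $q$ or (D3). In either case $d(p,q)$ is the integral of $d$ against a coupling $\pi$ of $\mu$ and $\nu$, where $p=b_k(\mu)$; for (D1) take $\mu=\delta_p$. Likewise, $d(q,w)$ is the integral of $d$ against a coupling $\pi'$ of $\nu$ and $\xi$, where $w=b_k(\xi)$. For $b$ in the support of $\nu$ put $\omega(a,b,c)=\pi(a,b)\pi'(b,c)/\nu(b)$. The $(a,c)$-marginal of $\omega$ is a coupling of $\mu$ and $\xi$. On the support of $\omega$ we have $|a|\le|p|$, $|b|<|q|$ and $|c|\le|w|$. By \eqref{eq-coupling} and the induction hypothesis,
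\[
d(p,w)\le\int d(a,c)\,d\omega\le\int\big(d(a,b)+d(b,c)\big)\,d\omega=d(p,q)+d(q,w).\qedhere
\]
\end{proof}

\subsection{The space $X$}

Identify terms at distance $0$, and let $X$ be the completion of the resulting metric space. We use the same symbol for a term and for the point of $X$ that it represents. The space $X$ contains $M$ isometrically. If $M_0$ is countable, then so is the set of terms, and $X$ is separable.

For terms $p,q$, rational $\lambda\in[0,1]$ and $k\in\Z$ define
\[
W_k(p,q,\lambda)=b_k\big((1-\lambda)\delta_p+\lambda\delta_q\big).
\]

\begin{proposition}
Each $W_k$ induces a continuous mapping $X\times X\times[0,1]\to X$ that satisfies (W1)--(W4).
\end{proposition}
\begin{proof}
Consider first terms and rational scalars. Axiom (W3) is obvious, and (W1) and (W4) are instances of \eqref{eq-coupling}. For $\lambda\le\theta$, the coupling
\[
(1-\theta)\delta_{(p,p)}+(\theta-\lambda)\delta_{(p,q)}+\lambda\delta_{(q,q)}
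\]
gives $d(W_k(p,q,\lambda),W_k(p,q,\theta))\le(\theta-\lambda)d(p,q)$. These bounds for the parameter pairs $(0,\lambda)$, $(\lambda,\theta)$ and $(\theta,1)$ add up to $d(p,q)$. By the triangle inequality all three are equalities, which proves (W2).

By (W2) and (W4), $W_k$ is Lipschitz on bounded sets. Hence it respects the identification of terms and extends continuously, and the axioms pass to the extension.
\end{proof}

The space of Theorem~\ref{thm-main} is $(X,d,W_0)$.

\begin{proof}[Proof of Theorem~\ref{thm-main}\eqref{main-balls}]
Let $x_1,\dots,x_m\in X$ and $r_1,\dots,r_m\ge0$ satisfy $d(x_i,x_j)\le r_i+r_j$, and let $\varepsilon>0$. Choose terms $a_i$ with $d(a_i,x_i)<\varepsilon$ and rationals $r(a_i)\in(r_i+\varepsilon,r_i+2\varepsilon)$. If some of the $a_i$ coincide, keep the smallest of their values. Then $z=[r,0]$ is a centre, and $d(z,x_i)\le r_i+3\varepsilon$ by \eqref{eq-child}.

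We finish by the usual argument from \cite{AroPan56}. Suppose that $d(z_n,x_i)\le r_i+2^{-n}$ for all $i$. Apply the previous paragraph to the family enlarged by the point $z_n$ with radius $2^{-n}$. We obtain $z_{n+1}$ with $d(z_{n+1},x_i)\le r_i+2^{-n-1}$ and $d(z_{n+1},z_n)\le2^{-n+1}$. The limit of $(z_n)$ lies in all the balls.
\end{proof}

\subsection{Convex hulls and balls}

In this subsection and in Section~\ref{sec-geodesics}, a subset of $X$ is called \emph{convex} if it is closed under all the $W_k$. A real function $f$ on a convex set is \emph{convex} if
\[
f(W_k(x,y,\lambda))\le(1-\lambda)f(x)+\lambda f(y)
\]
for all $x,y,\lambda,k$, and \emph{affine} if equality always holds. The distance to a point is convex by (W1), and the distance to a nonempty convex set is convex by (W4). We write $K(x,y)$ for the smallest closed convex set containing $x$ and $y$.

\begin{lemma}\label{lem-hull}
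Every $p\in K(x,y)$ satisfies $d(x,p)+d(p,y)=d(x,y)$. The function $d(x,\cdot)$ is affine on $K(x,y)$, and $K(x,y)$ has diameter $d(x,y)$.
\end{lemma}
\begin{proof}
The set of all $p$ with $d(x,p)+d(p,y)\le d(x,y)$ is closed and convex and contains $x$ and $y$. This gives the first claim. It follows that both $d(x,\cdot)$ and $-d(x,\cdot)=d(y,\cdot)-d(x,y)$ are convex on $K(x,y)$. Finally, for $p,p'\in K(x,y)$,
\[
2d(p,p')\le d(p,x)+d(x,p')+d(p,y)+d(y,p')=2d(x,y).\qedhere
\]
\end{proof}

The centres were introduced in order to make $K(x,y)$ an intersection of balls.

\begin{proposition}\label{prop-separation}
Let $x,y,p\in X$ with $p\notin K(x,y)$, and let $\varrho>d(x,y)/2$. Then some ball of radius less than $\varrho$ contains $x$ and $y$ but not $p$.
\end{proposition}
\begin{proof}
Let $f$ be the distance to $K(x,y)$. Choose $\varepsilon>0$ with $4\varepsilon<f(p)$ and $d(x,y)/2+3\varepsilon<\varrho$. Choose terms $x',y',p'$ within $\varepsilon$ of $x,y,p$, a label $k$ that does not occur in $p'$, and a rational $R$ with
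\[
d(x,y)/2+\varepsilon<R<d(x,y)/2+2\varepsilon.
\]
Let $r$ be the constant function $R$ on $\{x',y'\}$. Then $z=[r,k]$ is a centre. By \eqref{eq-child}, the ball of radius $R+\varepsilon<\varrho$ around $z$ contains $x$ and $y$.

We claim that
\begin{equation}\label{eq-separation}
d(z,q)\ge R-\varepsilon+f(q)\quad\text{for every term $q$ in which $k$ does not occur.}
\end{equation}
We use induction on $|q|$. Since $z$ is a centre and $q\ne z$, the number $d(z,q)$ is realized by (D2) at $z$, by (D1) at $q$, or by (D2) at $q$. In the first case, for some $a\in\{x',y'\}$,
\[
d(z,q)=R+d(a,q)\ge R+f(q)-f(a)\ge R-\varepsilon+f(q).
\]
In the second case $q=\av{\mu,l}$, and by the convexity of $f$,
\[
d(z,q)=\int d(z,a)\,\mu(da)\ge R-\varepsilon+\int f\,d\mu\ge R-\varepsilon+f(q).
\]
In the third case, by \eqref{eq-child}, some child $a$ of $q$ satisfies
\[
d(z,q)\ge d(q,a)+d(z,a)\ge d(q,a)+R-\varepsilon+f(a)\ge R-\varepsilon+f(q).
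\]
This proves \eqref{eq-separation}. Taking $q=p'$, we get $d(z,p)\ge R-3\varepsilon+f(p)>R+\varepsilon$.
\end{proof}

\section{Paths and isometries}\label{sec-geodesics}

Throughout this section $X$ is the space constructed above.

\subsection{Averaging in small steps}

For $\eta>0$ let $\cF_\eta$ be the smallest set of pairs $(p,\mu)$, with $p\in X$ and $\mu$ a measure on $X$, that satisfies the following:
\begin{itemize}
\item[(F1)] $(p,\delta_p)\in\cF_\eta$ for all $p\in X$;
\item[(F2)] if $(p_0,\mu_0),(p_1,\mu_1)\in\cF_\eta$, $k\in\Z$, $\lambda\in[0,1]$ and $2\lambda(1-\lambda)d(p_0,p_1)<\eta$, then
\[
\big(W_k(p_0,p_1,\lambda),\,(1-\lambda)\mu_0+\lambda\mu_1\big)\in\cF_\eta.
\]
\end{itemize}
Thus $p$ is an average of $\mu$ that has been formed in steps of size less than $\eta$. By (W1) we always have $d(p,q)\le\int d(a,q)\,\mu(da)$. In $X$ this inequality can almost be reversed, with an error that does not depend on the number of steps.

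\begin{proposition}\label{prop-fine}
For all $(p,\mu)\in\cF_\eta$ and every term $q$,
\begin{equation}\label{eq-fine}
\int d(a,q)\,\mu(da)\le d(p,q)+|q|\,\eta.
\end{equation}
\end{proposition}
\begin{proof}
A derivation of $(p,\mu)\in\cF_\eta$ is a finite binary tree with points of $X$ at the leaves and pairs $(k,\lambda)$ at the other nodes. Both sides of \eqref{eq-fine} depend continuously on the leaves and the scalars, and the finitely many strict inequalities required by (F2) survive small perturbations. So we may assume that the leaves are terms and the scalars are rational. We then evaluate the whole tree in the set of terms, and use induction on the sum of $|q|$ and the size of the tree.

Put $G(z)=\int d(a,z)\,\mu(da)$. This function is convex and $1$-Lipschitz, and we have to show that $d(p,q)\ge G(q)-|q|\eta$. This is trivial if the tree is a single leaf. Otherwise $(p,\mu)$ is obtained by (F2), so $p=b_k(\nu)$ with $\nu=(1-\lambda)\delta_{p_0}+\lambda\delta_{p_1}$. The induction hypothesis for the two subtrees gives
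\[
\int d(a,q)\,\nu(da)\ge G(q)-|q|\eta.
\]
We are therefore done if $\nu=\delta_p$, and also if $p=\av{\nu,k}$ and $d(p,q)$ is realized by (D1) at $p$.

In the remaining cases $p=\av{\nu,k}$, and $d(p,q)$ is realized by (D2) at $q$, by (D1) at $q$, or by (D3). (If $p=q$, it is realized by (D3) with the diagonal coupling.) For every child $b$ of $q$, the induction hypothesis for the whole tree gives
\begin{equation}\label{eq-IH}
d(p,b)\ge G(b)-(|q|-1)\eta.
\end{equation}
If the clause is (D2) at $q$, with the child $b$, then by \eqref{eq-child} and \eqref{eq-IH},
\[
d(p,q)\ge d(q,b)+G(b)-(|q|-1)\eta\ge G(q)-|q|\eta.
\]
Otherwise $q=\av{\xi,l}$, and
\[
d(p,q)\ge\int d(p,b)\,\xi(db)-\int d(p,a)\,\nu(da).
\]
Indeed, this is trivial for (D1) at $q$, and for (D3) it follows by integrating $d(a,b)\ge d(p,b)-d(p,a)$. By \eqref{eq-dist}, the second integral equals $2\lambda(1-\lambda)d(p_0,p_1)<\eta$. By \eqref{eq-IH} and the convexity of $G$, the first integral is at least $G(q)-(|q|-1)\eta$. Hence $d(p,q)\ge G(q)-|q|\eta$.
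\end{proof}

\begin{corollary}\label{cor-rigidity}
Suppose that $(p_n,\mu_n)\in\cF_{\eta_n}$, $\eta_n\to0$ and $p_n\to p$. Then $\int d(a,p)\,\mu_n(da)\to0$.
\end{corollary}
\begin{proof}
For every term $q$, Proposition~\ref{prop-fine} gives
\[
\int d(a,p)\,\mu_n(da)\le d(p,q)+d(p_n,q)+|q|\eta_n\longrightarrow2d(p,q).
\]
Since the terms are dense in $X$, the claim follows.
\end{proof}

\subsection{Every path re-enters a ball}

The idea is that the midpoint of a path which re-enters no ball could be obtained by averaging the endpoints in arbitrarily small steps. Corollary~\ref{cor-rigidity} forbids this.

\begin{proof}[Proof of Theorem~\ref{thm-main}\eqref{main-paths}]
Suppose that, for some $\varrho>0$, a nonconstant path $\gamma$ re-enters no ball of radius less than $\varrho$. Passing to a nonconstant subpath, we may assume that the image of $\gamma$ has diameter less than $\varrho$. By Proposition~\ref{prop-separation},
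\begin{equation}\label{eq-between}
\gamma(t)\in K(\gamma(s),\gamma(s'))\quad\text{whenever }s\le t\le s'.
\end{equation}
Put $h(t)=d(\gamma(0),\gamma(t))$. By \eqref{eq-between} and Lemma~\ref{lem-hull}, $d(\gamma(s),\gamma(t))=h(t)-h(s)$ for $s\le t$. So $h$ is continuous and nondecreasing, $L=h(1)$ is positive, and the path has exactly one point $g$ at distance $L/2$ from $\gamma(0)$.

Fix $n\ge1$ and put $\eta=L/n$. For $0\le i\le2n$ let $g_i$ be the point of the path at distance $iL/(2n)$ from $\gamma(0)$. Then $g_n=g$, $d(g_i,g_j)=|i-j|\eta/2$, and $g_i\in K(g_{i-1},g_{i+1})$ for $0<i<2n$.

Let $\Delta$ be the simplex of measures on $\{g_0,\dots,g_{2n}\}$, and let $\cG$ be the closure of $\cF_\eta\cap(X\times\Delta)$ in $X\times\Delta$. Since the inequality in (F2) is strict and the $W_k$ are continuous, $\cG$ is closed under (F2). The sets
\[
\Delta_i=\{\mu\in\Delta\mid(g_i,\mu)\in\cG\}
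\]
are compact, and $\delta_{g_i}\in\Delta_i$.

\smallskip
\noindent{\bf Claim:} If $0<i<2n$, $\mu_-\in\Delta_{i-1}$ and $\mu_+\in\Delta_{i+1}$, then $\frac12\mu_-+\frac12\mu_+\in\Delta_i$.

\noindent{\bf Proof of claim:} Let $K=K(g_{i-1},g_{i+1})$ and $\theta(p)=d(g_{i-1},p)/\eta$. By Lemma~\ref{lem-hull}, $\theta:K\to[0,1]$ is affine and $K$ has diameter $\eta$. The set
\[
A=\big\{p\in K\bigm|\big(p,(1-\theta(p))\mu_-+\theta(p)\mu_+\big)\in\cG\big\}
\]
is closed and contains $g_{i-1}$ and $g_{i+1}$. For $p_0,p_1\in K$ and all $\lambda$ we have $2\lambda(1-\lambda)d(p_0,p_1)\le\eta/2$. So (F2) and the affinity of $\theta$ show that $A$ is convex. Hence $A=K$. As $g_i\in K$ and $\theta(g_i)=1/2$, the claim follows.\hfill$\blacksquare$

\smallskip
Put $\varphi_i=\max_{\mu\in\Delta_i}\int d(a,g)\,\mu(da)$. By the claim, $\varphi_i\ge(\varphi_{i-1}+\varphi_{i+1})/2$ for $0<i<2n$. Moreover, $\varphi_0\ge d(g_0,g)=L/2$, and likewise $\varphi_{2n}\ge L/2$. A concave sequence attains its minimum at an endpoint, so $\varphi_n\ge L/2$. By the definition of $\cG$, there is a pair $(p_n,\mu_n)\in\cF_{L/n}$ with
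\[
d(p_n,g)<\frac1n\qquad\text{and}\qquad\int d(a,g)\,\mu_n(da)>\frac L4.
\]
Since $g$ and $L$ do not depend on $n$, this contradicts Corollary~\ref{cor-rigidity}.
\end{proof}

\subsection{An isometry that fixes no midpoint}

\begin{proof}[Proof of Theorem~\ref{thm-main}\eqref{main-isometry}]
Let $\tau$ add $1$ to all the labels occurring in a term. By induction on the rank, $\tau$ permutes the terms and preserves $d$. So it extends to a surjective isometry of $X$, which fixes $e_0$ and $e_1$.

Define a function $\ell$ from terms to $[0,1]$ as follows. On $M_0$ it is the indicator function of $\{e_1\}$, and
\[
\ell(\av{\mu,k})=\int\ell\,d\mu,\qquad\ell([r,k])=\min\Big\{1,\min_a\big(r(a)+\ell(a)\big)\Big\},
\]
where $a$ runs over the children. We check that $|\ell(p)-\ell(q)|\le d(p,q)$, by induction on $3^{|p|}+3^{|q|}$. This is immediate if $d(p,q)$ is realized by (D0), (D1) or (D3). For (D2) at $p=[r,k]$, with the child $a$, it suffices to show that $|\ell(p)-\ell(a)|\le r(a)$. Clearly $\ell(p)\le\ell(a)+r(a)$. For every child $b$, the induction hypothesis and \eqref{eq-compatible} give
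\[
r(b)+\ell(b)\ge r(b)+\ell(a)-d(a,b)\ge\ell(a)-r(a),
\]
so that $\ell(p)\ge\ell(a)-r(a)$. Thus $\ell$ extends to a $1$-Lipschitz function on $X$.

The function $D(p,q)=\ell(p)+\ell(q)-2\ell(p)\ell(q)$ is affine and $1$-Lipschitz in each variable. We claim that $d(p,q)\ge D(p,q)$ for terms $p,q$ such that no label occurs in both. For such terms (D3) is not applicable. Clause (D0) is applicable only if $p,q\in M_0$, and then $D(p,q)=|\ell(p)-\ell(q)|\le d(p,q)$. The claim follows by induction on $|p|+|q|$, using affinity for (D1), and the Lipschitz property together with \eqref{eq-child} for (D2).

Suppose that $\tau g=g$ and $d(e_0,g)=d(g,e_1)=1/2$. Then $\ell(g)=1/2$ and $D(g,g)=1/2$. Choose a term $p$ with $d(p,g)<1/8$, and $N$ so large that no label occurs in both $p$ and $q=\tau^Np$. Then also $d(q,g)<1/8$, and we reach the contradiction
\[
\tfrac14>d(p,q)\ge D(p,q)>\tfrac12-\tfrac14.\qedhere
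\]
\end{proof}

\section{Iterations with vanishing step sizes}\label{sec-iterations}

\subsection{The Tikhonov-Mann and modified Halpern iterations}

Fix $t>0$ and $\kappa\ge0$. For $n>\max\{t,\kappa t\}$ let $(x^n_i)_i$ and $(u^n_i)_i$ be given by \eqref{def-TM} with
\[
x^n_0=x,\qquad\lambda_i=\frac tn,\qquad\beta_i=1-\frac{\kappa t}n.
\]
Then $(u^n_i)_i$ is a modified Halpern iteration \cite[Proposition~3.2]{CheKohLeu23}, and for $\kappa=0$ both sequences are the Mann iteration. In a Banach space, $x^n_n$ and $u^n_n$ converge to $v(t)$, where
\[
v'=Tv-v+\kappa(u-v),\qquad v(0)=x.
\]
In our space this fails for every $T$ and every starting point that is not fixed.

\begin{proposition}\label{prop-no-limit}
Let $(X,d,W_0)$ be the space of Section~\ref{sec-free}, let $C\subseteq X$ be closed under $W_0$, and let $T:C\to C$ be nonexpansive. If $u,x\in C$ and $Tx\ne x$, then neither $(x^n_n)_n$ nor $(u^n_n)_n$ has a convergent subsequence.
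\end{proposition}
\begin{proof}
Put $R=\max\{d(x,u),d(x,Tx)\}$ and $B=(1+\kappa)tR$. By (W1) and the nonexpansiveness of $T$,
\[
d(u^n_i,x)\le d(x^n_i,x)+\frac{\kappa tR}n,\qquad d(x^n_{i+1},x)\le d(u^n_i,x)+\frac{tR}n.
\]
Hence $d(x^n_i,x)\le Bi/n$ and $d(u^n_i,x)\le B(i+1)/n$. In particular, the points $x^n_i$, $u^n_i$ and $Tu^n_i$ with $i\le n$ stay in a bounded set that does not depend on $n$. It follows that $d(x^n_n,u^n_n)\to0$, so it suffices to consider $(x^n_n)$.

It also follows that the convex combinations leading to $x^n_n$ satisfy the inequality in (F2) for some $\eta_n=O(1/n)$. Treating $x$, $u$ and the points $Tu^n_i$ as leaves, we obtain $(x^n_n,\mu_n)\in\cF_{\eta_n}$, where
\[
\mu_n\ge w_n\Big(\delta_x+\frac tn\sum_{i<n}\delta_{Tu^n_i}\Big),\qquad
w_n=\Big(1-\frac tn\Big)^n\Big(1-\frac{\kappa t}n\Big)^n\longrightarrow e^{-(1+\kappa)t}.
\]
Suppose that $x^n_n\to p$ along a subsequence. By Corollary~\ref{cor-rigidity}, $p=x$ and $\frac1n\sum_{i<n}d(Tu^n_i,x)\to0$ along that subsequence. However,
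\[
d(Tu^n_i,x)\ge d(Tx,x)-B(i+1)/n,
\]
and this is at least $d(Tx,x)/2$ for a proportion of the indices $i<n$ that stays bounded away from $0$ as $n\to\infty$. This is a contradiction.
\end{proof}

\subsection{A dyadic Mann iteration}

From now on $(X,d,W)$ is an arbitrary complete $W$-hyperbolic space, $C\subseteq X$ is a nonempty closed set that is closed under $W$, and $T:C\to C$ is nonexpansive. Define
\[
T_0=T,\qquad T_{j+1}x=\tfrac12x+\tfrac12T_jx.
\]
If (C2) holds, then $T_jx=(1-2^{-j})x+2^{-j}Tx$, so the powers of $T_j$ give the Mann iteration with step size $2^{-j}$. In general, $T_jx$ is formed by way of the large step $\frac12x+\frac12Tx$, and this is how the obstruction of Proposition~\ref{prop-fine} is avoided. By induction on $j$, using (W4), \eqref{eq-dist} and (W1), each $T_j$ is nonexpansive and
\begin{equation}\label{eq-Tj}
d(x,T_jx)=2^{-j}d(x,Tx),\qquad d(T_jx,z)\le(1-2^{-j})d(x,z)+2^{-j}d(Tx,z).
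\end{equation}

The next lemma is the analogue of Chernoff's inequality \cite{Che68,MiyOha70}. Its proof is a double induction of the kind used in \cite{CraLig71}.

\begin{lemma}\label{lem-Chernoff}
For all $j,m,n\in\N$ and $x\in C$,
\[
d(T_{j+1}^mx,T_j^nx)\le\sqrt{\Big(\frac m2-n\Big)^2+\frac m4}\;d(x,T_jx).
\]
\end{lemma}
\begin{proof}
Write $a_{m,n}$ for the left-hand side and put $\delta=d(x,T_jx)$. By nonexpansiveness, $a_{0,n}\le n\delta$ and $a_{m,0}\le m\delta/2$. For $m,n\ge1$, (W1) and the nonexpansiveness of $T_j$ give $a_{m,n}\le\frac12a_{m-1,n}+\frac12a_{m-1,n-1}$. Hence, by induction on $m$,
\begin{align*}
a_{m,n}^2&\le\Big[\frac12\Big(\frac{m-1}2-n\Big)^2+\frac12\Big(\frac{m+1}2-n\Big)^2+\frac{m-1}4\Big]\delta^2\\
&=\Big[\Big(\frac m2-n\Big)^2+\frac m4\Big]\delta^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm-semigroup}
For all $x\in C$ and $t\ge0$ the limit $S(t)x=\lim_{j\to\infty}T_j^{\lfloor2^jt\rfloor}x$ exists, and the following hold.
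\begin{enumerate}
\item\label{sg-rate} $d\big(S(t)x,T_j^{\lfloor2^jt\rfloor}x\big)\le4\sqrt{2^{-j}t}\;d(x,Tx)$ for all $j\in\N$.
\item\label{sg-law} The mappings $S(t):C\to C$ are nonexpansive, $S(0)$ is the identity, $S(s+t)=S(s)S(t)$, and $d(S(s)x,S(t)x)\le|s-t|\,d(x,Tx)$.
\item\label{sg-evolution} For all $z\in X$,
\[
d(S(t)x,z)\le e^{-t}d(x,z)+\int_0^te^{s-t}d(TS(s)x,z)\,ds.
\]
\end{enumerate}
\end{theorem}

Part \eqref{sg-evolution} is the metric form of the variation of constants formula for $v'=Tv-v$.

\begin{proof}
\eqref{sg-rate} Let $n=\lfloor2^jt\rfloor$ and $m=\lfloor2^{j+1}t\rfloor$. Then $m\in\{2n,2n+1\}$, so $(m/2-n)^2+m/4\le m/2\le2^jt$. By Lemma~\ref{lem-Chernoff} and \eqref{eq-Tj},
\[
d(T_{j+1}^mx,T_j^nx)\le\sqrt{2^{-j}t}\;d(x,Tx).
\]
Since $\sum_{i\ge0}2^{-i/2}<4$ and $C$ is complete, the limit exists and satisfies the stated bound.

\eqref{sg-law} The mappings $T_j^n$ are nonexpansive, and $d(T_j^nx,T_j^{n'}x)\le|n-n'|\,2^{-j}d(x,Tx)$. Moreover, $\lfloor2^j(s+t)\rfloor$ and $\lfloor2^js\rfloor+\lfloor2^jt\rfloor$ differ by at most $1$. All the assertions follow by letting $j\to\infty$.

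\eqref{sg-evolution} Put $h=2^{-j}$ and $n=\lfloor t/h\rfloor$. Iterating the inequality in \eqref{eq-Tj}, we get
\[
d(T_j^nx,z)\le(1-h)^nd(x,z)+\sum_{i<n}h(1-h)^{n-1-i}d(TT_j^ix,z).
\]
By \eqref{sg-rate}, $d(T_j^ix,S(ih)x)\le4\sqrt{ht}\,d(x,Tx)$ for $i\le n$. As $s\mapsto S(s)x$ is continuous, the sum converges to the integral when $j\to\infty$.
\end{proof}

\subsection{From the Mann iteration to one-sided consistency}

\begin{proof}[Proof of Theorem~\ref{thm-one-sided}]
For $y\in X$ let $S_y$ be the semigroup that Theorem~\ref{thm-semigroup} associates with the constant mapping $X\to X$ with value $y$. Define
\[
V(x,y,\lambda)=S_y\big(-\ln(1-\lambda)\big)x\quad\text{for }\lambda<1,\qquad V(x,y,1)=y.
\]
Clearly $V(z,z,\lambda)=z$. Since $1-(\lambda+\theta-\lambda\theta)=(1-\lambda)(1-\theta)$, the semigroup law gives (C1) for $\lambda,\theta<1$. If $\lambda=1$ or $\theta=1$, both sides of (C1) equal $y$.

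Let $T$ and $T'$ be the constant mappings with values $y$ and $y'$. By (W4) and induction on $j$,
\[
d(T_jx,T'_jx')\le(1-2^{-j})d(x,x')+2^{-j}d(y,y').
\]
Iterating this $\lfloor2^jt\rfloor$ times and letting $j\to\infty$, we obtain
\[
d(S_y(t)x,S_{y'}(t)x')\le e^{-t}d(x,x')+(1-e^{-t})d(y,y').
\]
Thus $V$ satisfies (W4). Taking $x'=y'=z$ gives (W1), and hence \eqref{eq-dist}. For $\lambda<\lambda'$ put $\theta=(\lambda'-\lambda)/(1-\lambda)$. By (C1) and \eqref{eq-dist},
\[
d(V(x,y,\lambda),V(x,y,\lambda'))=\theta\,d(V(x,y,\lambda),y)=(\lambda'-\lambda)d(x,y),
\]
which is (W2). So $V$ is a conical structure satisfying (C1). Its reverse $(x,y,\lambda)\mapsto V(y,x,1-\lambda)$ is a conical structure satisfying (C2).
\end{proof}

\section{Conclusions}

The axioms (W1)--(W4) describe a strictly larger class of complete metric spaces than the same axioms together with consistency. Results proved from these axioms alone, such as the linear rates of \cite{CheKohLeu23}, therefore cover spaces that admit no convex structure and in which the iterations concerned have no continuous-time limit. At the same time, every nonexpansive self-mapping of a complete $W$-hyperbolic space generates a semigroup. Either one of the laws (C1) and (C2) may be assumed after a change of $W$, provided that (W3) is given up.

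Our counterexample is not proper, and by \cite{DesLan15} it cannot be. It therefore says nothing about the proper case of the question of Descombes and Lang. The proof also depends on the exact metric. We do not know whether every complete $W$-hyperbolic space is bi-Lipschitz equivalent to a space with a consistent conical structure.

\begin{thebibliography}{99}

\bibitem{AroPan56} N. Aronszajn, P. Panitchpakdi, Extension of uniformly continuous transformations and hyperconvex metric spaces, Pacific J. Math. 6 (1956), 405--439.

\bibitem{Bas24} G. Basso, Extending and improving conical bicombings, Enseign. Math. 70 (2024).

\bibitem{BasKriSou24} G. Basso, Y. Krifka, E. Soultanis, A non-compact convex hull in generalized non-positive curvature, Math. Ann. 390 (2024).

\bibitem{BasMie19} G. Basso, B. Miesch, Conical geodesic bicombings on subsets of normed vector spaces, Adv. Geom. 19 (2019), 151--164.

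\bibitem{BraCom18} M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math. 227 (2018), 163--188.

\bibitem{Che68} P. R. Chernoff, Note on product formulas for operator semigroups, J. Funct. Anal. 2 (1968), 238--242.

\bibitem{CheKohLeu23} H. Cheval, U. Kohlenbach, L. Leu\c{s}tean, On modified Halpern and Tikhonov-Mann iterations, J. Optim. Theory Appl. 197 (2023), 233--251; arXiv:2203.11003.

\bibitem{CheLeu22} H. Cheval, L. Leu\c{s}tean, Quadratic rates of asymptotic regularity for the Tikhonov-Mann iteration, Optim. Methods Softw. 37 (2022), 2225--2240.

\bibitem{CraLig71} M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971), 265--298.

\bibitem{DesLan15} D. Descombes, U. Lang, Convex geodesic bicombings and hyperbolicity, Geom. Dedicata 177 (2015), 367--384.

\bibitem{Goo26} A. Goodwin, A finite set with noncompact closed convex hull in a Hadamard space, arXiv:2609.06455 (2026).

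\bibitem{Kat88} M. Kat\v{e}tov, On universal metric spaces, in: General Topology and its Relations to Modern Analysis and Algebra VI (Prague, 1986), Heldermann, Berlin, 1988, 323--330.

\bibitem{KimXu05} T.-H. Kim, H.-K. Xu, Strong convergence of modified Mann iterations, Nonlinear Anal. 61 (2005), 51--60.

\bibitem{Kir82} W. A. Kirk, Krasnoselskii's iteration process in hyperbolic space, Numer. Funct. Anal. Optim. 4 (1982), 371--381.

\bibitem{Koh05} U. Kohlenbach, Some logical metatheorems with applications in functional analysis, Trans. Amer. Math. Soc. 357 (2005), 89--128.

\bibitem{MiyOha70} I. Miyadera, S. Oharu, Approximation of semi-groups of nonlinear operators, T\^ohoku Math. J. 22 (1970), 24--47.

\bibitem{ReiSha90} S. Reich, I. Shafrir, Nonexpansive iterations in hyperbolic spaces, Nonlinear Anal. 15 (1990), 537--558.

\bibitem{Sto12} I. Stojkovic, Approximation for convex functionals on non-positively curved spaces and the Trotter-Kato product formula, Adv. Calc. Var. 5 (2012), 77--126.

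\end{thebibliography}

\end{document}
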